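# Over-parameterized Linear System Identification without Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares identification over the system parameters $(A,B,C)$ is nonconvex, and a common remedy for bad local minima is to add states. We determine when this remedy works for the stationary output-error loss. Suppose the input is persistently exciting and its correlations decay like $e^{-k/\tau}$. Then $\tilde{\mathcal O}((n_y+n_u)\,n\,\tau^2)$ states make every local minimum global, for every stable system with $n$ states, $n_u$ inputs and $n_y$ outputs. No diagonalizability, pole separation, stability margin or norm bound is assumed. The factor $n\tau^2$ is necessary. For correlations that decay like $\exp(-(k/\tau)^\alpha)$, there is a sharp transition at $\alpha=1/2$. If $\alpha\ge 1/2$, a finite number of states suffices for all systems of order $n$. If $\alpha<1/2$, one second-order system and one nearly white input produce nondegenerate spurious minima at every model order.

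**Keywords:** System Identification, Over-parameterization, Output-error method, Quasi-analyticity.

## 1. Introduction

Consider a linear time-invariant system with hidden state $\mathbf x_t\in\mathbb R^n$, input $\mathbf u_t\in\mathbb R^{n_u}$, output $\mathbf y_t\in\mathbb R^{n_y}$ and output noise $\zeta_t$:

$$\mathbf x_{t+1}=A_*\mathbf x_t+B_*\mathbf u_t,\qquad \mathbf y_t=C_*\mathbf x_t+\zeta_t. \tag{LS}$$

The most direct way to identify (LS) is to simulate a model $(A,B,C)$ with $r$ states and minimize its squared output error by local search.

Tadipatri et al. (2025) take this route for real diagonalizable systems, with an atomic regularizer. They test each stationary point by a global search over pole locations, called the polar, and add a state whenever the test fails. Their analysis does not bound the final number of states by the true order, and they leave non-diagonalizable systems open. Their scheme raises a basic question.

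*Is there a number of states, controlled by the true order, beyond which every local minimum is global and no certificate is needed?*

For low-rank matrices the answer is yes. The Burer–Monteiro factorization has no spurious minima once its width exceeds the true rank by a factor depending only on the condition number of the loss (Zhang, 2025). For dynamical systems the answer is yes when the input is white (Söderström and Stoica, 1982; Baratchart and Olivi, 1998). Correlated inputs, however, can create spurious minima (Söderström, 1975).

We answer the question for correlated inputs. The condition number of the loss gives no guarantee on its own. The decay of the input correlations decides the answer.

**Contributions.**

1. **Linear over-parameterization suffices.** Under exponentially decaying correlations, a number of states linear in $n$ removes all spurious local minima, for every stable multivariable system (Theorem 1).
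2. **The rate is sharp.** For scalar systems the number of states required is $n\tau^2$, up to a logarithm, where $\tau$ is the correlation time (Theorem 3).
3. **The critical decay is $\exp(-\sqrt k)$.** At this rate, finitely many states still suffice (Theorem 2). At every slower stretched-exponential rate, no number of states suffices (Theorem 4).

**Organization.** §2 defines the loss and the input classes. §3 gives the optimality guarantees, §4 the lower bounds, and §5 concludes. Appendices A and B contain the proofs, and Appendix C discusses related works.

**Notation.** Functions are defined on the unit circle $\mathbb T$, and $\int$ is the mean over $\mathbb T$. The Fourier coefficients of $F$ are $F_k$, and they are real unless stated otherwise. We call $F$ *causal* if $F_k=0$ for $k<0$, and *anticausal* if $F_k=0$ for $k\ge0$. The corresponding projections are $P_+$ and $P_-$. Causal functions are extended analytically to the disc.

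We write $|\cdot|$ for the Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm and $F^*$ for the pointwise conjugate transpose. We set $\langle F,H\rangle=\int\operatorname{tr}FH^*$, $\|F\|^2=\langle F,F\rangle$ and $\|F\|_\infty=\max_{\mathbb T}|F|$. The symbol $\lesssim$ hides an absolute constant.

## 2. Problem Formulation

A matrix is *stable* if its spectral radius is less than one. Let $A_*$ be stable, and let the input be centered, stationary and independent of the noise. Its covariances and spectrum are

$$W_k=\mathbb E[\mathbf u_{t+k}\mathbf u_t^T],\qquad W(z)=\sum_{k\in\mathbb Z}W_kz^k .$$

For a model with $r$ states, put $G(z)=C(I-zA)^{-1}B$. Define $G_*$ in the same way, and let $E=G-G_*$. The steady-state mean squared output error is the noise variance plus $\langle EW,E\rangle$. We therefore study the program

$$\min_{A\in\mathbb R^{r\times r}\text{ stable},\;B,\;C}\ \mathcal L(A,B,C):=\langle EW,E\rangle. \tag{P}$$

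The matrix $A$ is dense, and there is no regularizer. For $r\ge n$ the optimal value is zero, and a local minimum with positive loss is *spurious*.

**Assumption 1 (Data Model).** For some $\alpha\in(0,1]$ and $\tau,\kappa\ge1$, the spectrum lies in the class $\mathcal W(\alpha,\tau,\kappa)$ defined by

$$W\succeq I\ \text{ on }\mathbb T,\qquad \sum_{k\in\mathbb Z}|W_k|_{\rm op}\,e^{\varphi(k)}\le\kappa,\qquad\text{where }\varphi(k)=(|k|/\tau)^\alpha .$$

The first condition is persistence of excitation. The second implies $W\preceq\kappa I$. Hence, as a function of the impulse response, $\mathcal L$ is a convex quadratic with condition number at most $\kappa$.

A realization is *minimal* if it is controllable and observable. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

## 3. Global optimality of over-parameterized programs

We begin with rational spectra, where an exact count is possible.

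**Proposition 1.** *Let $W\succ0$ have summable covariances, and let the block Hankel matrix $[W_{i+j-1}]_{i,j\ge1}$ have finite rank $s$. If $r\ge n+s$, then every local minimum and every minimal stationary point of (P) satisfies $G=G_*$.*

Under Assumption 1 the rank $s$ is typically infinite, and it can be arbitrarily large for inputs arbitrarily close to white noise. The main theorem does not involve it.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let (LS) be any stable system, let $W\in\mathcal W(1,\tau,\kappa)$, and let*

$$r\ \ge\ c_0\,(n_y+n_u)\,n\,\tau^2\ln(2\kappa\tau).$$

*Then every local minimum of (P) satisfies $G=G_*$, and every minimal stationary point is a strict saddle.*

**Theorem 2.** *Let $\alpha\ge1/2$. There is a finite $K_0=K_0(n,\alpha,\tau,\kappa)$ such that the conclusions of Theorem 1 hold for every stable system and every $W\in\mathcal W(\alpha,\tau,\kappa)$ whenever $r\ge(n_y+n_u)K_0$.*

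The domain of (P) is open, so a suboptimal valley could in principle end at the stability boundary. This does not happen.

**Corollary 1.** *Under the conditions of Proposition 1, Theorem 1 or Theorem 2, take any model and any $\ell>\mathcal L(A,B,C)$. There is an $L^2$-continuous path of stable transfer functions of order at most $r$, from $G$ to $G_*$, along which the loss stays below $\ell$.*

**Remarks.** The thresholds depend on the true system only through its dimensions. They cover Jordan blocks, complex poles, poles arbitrarily close to $\mathbb T$ and arbitrarily small Hankel singular values. The extra states do not prevent a minimal representation. At a local minimum $G=G_*$, so deleting the uncontrollable and unobservable states leaves a minimal realization of the true system.

**Proof Strategy.** The gradient of the loss in the impulse response is $2U$, where $U=P_+(EW)$. It inherits the poles of the model, so it can be very irregular. The proof has three steps.

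1. At a minimal stationary point, $U=\Theta V$ for an all-pass filter $\Theta$. Once the true poles are cleared, $V$ is as smooth as $W$, with bounds independent of the model and of $r$.
2. For $\alpha\ge1/2$, causal functions this smooth cannot vanish to infinite order. We can therefore approximate $V$ and $P_+W$ by rational functions of bounded degree, with errors that are small *pointwise relative to $V$*.
3. If $r$ exceeds a multiple of that degree, a dimension count produces a state direction that the input barely excites but the gradient sees strongly. That direction has negative curvature.

## 4. Lower bounds on the number of states

In this section $n_y=n_u=1$, and we write $g,g_*,w$ for $G,G_*,W$. A model is a quotient $g=p/d$ with $\deg p<r$, $\deg d\le r$ and $d(0)=1$.

A *trap of order $r$* is a stationary point with positive definite Hessian in the coefficients of $(p,d)$, whose loss exceeds $0.99$ times the loss of the zero model. Since $(p,d)$ depends continuously on $(A,B,C)$, a trap is a local minimum of (P). Traps persist under small perturbations of $w$ in the uniform norm.

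**Theorem 3.** *For every $\kappa>1$ there are $c,\tau_0>0$ with the following property. For all $\tau\ge\tau_0$, $n\ge2$ and $n\le r\le c\,n\tau^2$, some stable system of order at most $n$ and some $w\in\mathcal W(1,\tau,\kappa)$ have a trap of order $r$.*

**Theorem 4.** *For every $\alpha<1/2$ and $\kappa>1$, there are $\tau\ge1$, a system $g_*=g_0+z$ of order two, and a single spectrum $w\in\mathcal W(\alpha,\tau,\kappa)$ that have a trap of every order $r\ge1$.*

Let $r_*(n,\alpha,\tau,\kappa)$ be the least order from which on every local minimum has zero loss, for all scalar stable systems of order at most $n$ and all spectra in the class. Theorems 1–4 give the following.

**Corollary 2.** *Fix $\kappa>1$, and let $n\ge2$.*

1. *The threshold $r_*(n,\alpha,\tau,\kappa)$ is finite for every $\tau$ if and only if $\alpha\ge1/2$.*
2. *For large $\tau$, $\;c\,n\tau^2\le r_*(n,1,\tau,\kappa)\lesssim n\tau^2\ln(2\kappa\tau)$.*

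**Remarks.** Both lower bounds allow $\kappa$ arbitrarily close to one. So the over-parameterization theorem for matrices has no analogue in terms of conditioning alone, even at condition number $1.01$. The traps are not caused by noise or by too small a model order.

**Comparison with existing works.** Table 1 lists the landscape guarantees.

| Result | Input | States that exclude spurious minima |
|---|---|---|
| Söderström and Stoica (1982), scalar | white | $n$ |
| Baratchart and Olivi (1998) | white | $n$ |
| Proposition 1 | rational of degree $s$ | $n+s$ |
| Theorems 1 and 3 | $\alpha=1$ | $\tilde{\mathcal O}((n_y+n_u)n\tau^2)$; order $n\tau^2$ is necessary |
| Theorem 2 | $1/2\le\alpha<1$ | finitely many, uniformly in the system |
| Theorem 4 | $\alpha<1/2$ | no finite number |

*Table 1: Over-parameterization thresholds for program (P).*

**Proof Strategy.** A zero of order $3r$ of $P_+(wg_*)$ becomes a trap of order $r$ after an arbitrarily small change of $w$. We construct spectra for which this function has high-order zeros near $z=-1$.

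## 5. Conclusions

Among stretched-exponential input classes, over-parameterization removes the spurious minima of output-error identification exactly when the decay exponent is at least $1/2$. Under exponential decay, the cost is linear in the true order.

These results concern the stationary population loss. They do not give an iteration bound or a finite-sample guarantee. It also remains open whether the factor $n_y+n_u$ and the logarithm in Theorem 1 are needed.

## References

- L. Baratchart and M. Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constructive Approximation*, 1998.
- A. Borichev, R. Frank and A. Volberg. Counting eigenvalues of Schrödinger operators with fast decaying complex potentials. *Advances in Mathematics*, 2022.
- L. Carleson. Sets of uniqueness for functions regular in the unit circle. *Acta Mathematica*, 1952.
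- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 1973.
- D. Eckhard, A. S. Bazanella, C. R. Rojas and H. Hjalmarsson. Input design as a tool to improve the convergence of PEM. *Automatica*, 2013.
- B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- S. Lagauw, L. Kayser and B. De Moor. Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258, 2026.
- B. S. Pavlov. The nonself-adjoint Schrödinger operator, I and II. *Topics in Mathematical Physics*, 1967–68.
- T. Söderström. On the uniqueness of maximum likelihood identification. *Automatica*, 1975.
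- T. Söderström and P. Stoica. Some properties of the output error method. *Automatica*, 1982.
- U. K. R. Tadipatri, B. D. Haeffele, J. Agterberg, I. Ziemann and R. Vidal. Nonconvex linear system identification with minimal state representation. *L4DC*, 2025.
- R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. *Mathematical Programming*, 2025.

# APPENDIX

## A. Proofs for global optimality

Throughout, $U=P_+(EW)$. The first variation of the loss is $2\langle U,\delta G\rangle$. Since $\mathcal L=\langle U,E\rangle$, we have $U=0$ only if $E=0$.

### A.1 Structure of stationary points

**Lemma A.1.** *A local minimum that is not a minimal realization has $E=0$.*

*Proof.* Suppose it is uncontrollable. In a suitable basis,

$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad C=(C_1\ \ C_2).$$

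The function $G$ does not depend on $(A_2,C_2)$. Small changes of these blocks therefore give further local minima with the same $U$.

Subtract the stationarity conditions in the second block of $B$ at two nearby values of $C_2$. This gives

$$\langle U,\ \delta C\,(I-zA_2')^{-1}\delta B\rangle=0$$

for all $\delta B,\delta C$ and all $A_2'$ near $A_2$. So every entry of $U$ satisfies $U_{ij}(A_2+tI)=0$ for small real $t$. If $\lambda$ is an eigenvalue of $A_2$, then $U(\lambda+t)=0$ for these $t$, and hence $U=0$. In the unobservable case, exchange the roles of $B$ and $C$. ∎

Now fix a minimal stationary point. A change of state basis acts linearly on the parameters, so it preserves the first- and second-order conditions. Choose the basis so that $A^TA+C^TC=I$, and complete $(A;C)$ to an orthogonal matrix

$$J=\begin{pmatrix}A&B_0\\C&D_0\end{pmatrix}.$$

Define

$$\mathcal O=C(I-zA)^{-1},\qquad \mathcal R=(I-zA)^{-1}B,\qquad \mathcal R_0=(I-zA)^{-1}B_0,$$

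$$\Theta=D_0+z\mathcal OB_0,\qquad V=\Theta^*U .$$

Telescoping gives $\|\mathcal O\xi\|=\|\xi^T\mathcal R_0\|=|\xi|$ for $\xi\in\mathbb R^r$.

We have $J(z\mathcal R_0;I)=(\mathcal R_0;\Theta)$. Comparing Gram matrices shows that $\Theta$ is unitary on $\mathbb T$. Multiplying by $J^T$ gives the first identity below, and the other two follow by comparing coefficients:

$$\mathcal O^*\Theta=z\mathcal R_0,\qquad P_+(\mathcal O^*G)=\mathcal R,\qquad P_+\big(\bar f\,(I-zA)^{-1}\big)=f(A)(I-zA)^{-1}. \tag{1}$$

Here $f$ is any bounded scalar causal function. In particular, $\Theta^*G=\bar z\mathcal R_0^*B$ is anticausal.

Consider the line $(A_t,B_t,C_t)=(A+tB_0\gamma,\ B+t\beta,\ C+tD_0\gamma)$. Along it,

$$C_t(I-zA_t)^{-1}=\mathcal O+t\,\Theta\gamma(I-zA_t)^{-1}.$$

Therefore

$$G_t=G+t(\mathcal O\beta+\Theta\gamma\mathcal R)+t^2\,\Theta\gamma\big[(I-zA)^{-1}\beta+z\mathcal R_0\gamma\mathcal R\big]+O(t^3). \tag{2}$$

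**Lemma A.2.** *The functions $V$ and $\bar zV\mathcal R^*$ are causal. Consequently $\langle fV,\xi^T\mathcal R\rangle=0$ for every bounded causal row $f$ and every $\xi\in\mathbb R^r$.*

*Proof.* Stationarity in $\beta$ gives $\sum_j(A^T)^jC^TU_j=0$. For $k\ge1$, the coefficient $V_{-k}$ is $B_0^T(A^T)^{k-1}$ times this sum, so it vanishes.

Stationarity in $\gamma$ then gives $\sum_jV_jB^T(A^T)^j=0$. For $k\ge0$, the coefficient $(V\mathcal R^*)_{-k}$ is this sum times $(A^T)^k$, so it vanishes too. ∎

We will also use that the linear map $x\mapsto P_+(x^*G_*)$ on causal columns has rank at most $n$. Indeed, it factors through $\sum_jx_j^TC_*A_*^j\in\mathbb R^{1\times n}$.

### A.2 Proof of Proposition 1

By Lemma A.1, it suffices to treat a minimal stationary point. For $(\xi,y)\in\mathbb R^{r+n_y}$, put $x=\mathcal O\xi+\Theta y$. By (1), $P_+(x^*G)=\xi^T\mathcal R=:\rho$. Impose

$$P_+(x^*G_*)=0,\qquad P_+\big(P_-(x^*E)\,W\big)=0 .$$

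These are at most $n+s$ linear conditions, so the solutions form a space of dimension at least $n_y$. Every solution satisfies

$$P_+(\rho W)=P_+(x^*EW)=P_+(x^*U)=(z\xi^T\mathcal R_0+y^T)V .$$

By Lemma A.2, $\langle\rho W,\rho\rangle=0$. So $\rho=0$, and controllability gives $\xi=0$. The display then gives $y^TV=0$. By the dimension count every $y$ occurs, so $V=0$ and $E=0$. ∎

### A.3 A second-order dimension count

A matrix function has *complexity $K$* if it equals $Q/d$, where $Q$ is a real polynomial matrix, $d$ is a real scalar polynomial without zeros in the closed disc, and both have degree at most $K$.

**Lemma A.3.** *Under Assumption 1, consider a minimal stationary point with positive semidefinite Hessian and $E\ne0$. Put $\varepsilon=1/(30\kappa n_y)$. Suppose that $\hat V$ and $\hat W$ have complexity $K$ and that, with $\Delta=P_+W-\hat W$, everywhere on $\mathbb T$,*

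$$|V-\hat V|\le\tfrac15|V|,\qquad |\Delta|_{\rm op}\le\tfrac12,\qquad |E|\,|\Delta|_{\rm op}\le\varepsilon|V|. \tag{3}$$

*Then $r\le n+(n_y+n_u)K$.*

*Proof.* Suppose that $r$ is larger.

**Step 1: a weight.** Write $\hat V=Q/d$. Since $V\ne0$, also $Q\neq0$. For $\delta>0$, the Fejér–Riesz theorem gives a real polynomial $p$ of degree at most $K$, without zeros in the closed disc, such that $|p|^2=|Q|^2+\delta$ on $\mathbb T$. By dominated convergence, we can fix $\delta$ so that

$$\int|\mathcal R_0|^2\,\delta/|p|^2\le 7/16 .$$

Put $\omega=p/d$. Then $|\hat V|\le|\omega|$, so (3) gives

$$|V|\le\tfrac54|\omega|,\qquad |V-\hat V|\le\tfrac14|\omega|. \tag{4}$$

For a polynomial $f$, let $f^\#(z)=z^Kf(1/z)$. The polynomial $p^\#$ has $K$ zeros, all in the open disc.

**Step 2: a state direction.** For $\xi\in\mathbb R^r$, put

$$x=\mathcal O\xi/\omega,\qquad \eta=\xi^T\mathcal R_0,\qquad \tilde\xi^T=\xi^T\omega(A)^{-1},\qquad \rho=\tilde\xi^T\mathcal R,\qquad N=P_-(x^*E).$$

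By (1), $P_+(x^*G)=\rho$. Impose three sets of linear conditions on $\xi$.

- $P_+(x^*G_*)=0$. This is at most $n$ conditions.
- $P_+(N\hat W)=0$. This is at most $n_uK$ conditions, because multiplying $P_+(N\hat W)$ by the denominator of $\hat W$ gives a polynomial row of degree less than $K$.
- $\eta/p^\#$ is causal. This is at most $n_yK$ conditions.

Fix a solution with $|\xi|=1$. Then $x^*E=\rho+N$.

**Step 3: the direction is barely excited.** Since $x^*P_-(EW)$ and $NP_-W$ are anticausal,

$$\|\rho\|^2\le\langle\rho W,\rho\rangle=\langle x^*U,\rho\rangle-\langle N\Delta,\rho\rangle .$$

By (1), $x^*U=z(\eta/p^\#)d^\#V$. So the first term on the right vanishes by Lemma A.2. By (3) and (4),

$$\|N\Delta\|\le\|x^*E\Delta\|+\|\rho\Delta\|\le\tfrac54\varepsilon+\tfrac12\|\rho\| .$$

Hence $\|\rho\|\le\frac52\varepsilon$.

**Step 4: the gradient sees the direction.** By (1) and the isometry property of $\mathcal R_0$,

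$$\mu^2:=\sum_{i,j}\big|\tilde\xi^TV_{ij}(A)\big|^2=\sum_{i,j}\big\|P_+\big(\overline{V_{ij}/\omega}\;\eta\big)\big\|^2 .$$

Replace $V$ by $\hat V$ in the last sum. The functions $\overline{\hat V_{ij}/\omega}\,\eta=Q_{ij}^\#\,\eta/p^\#$ are causal, so the sum becomes

$$\int|\eta|^2\,|Q|^2/|p|^2\ge 9/16 .$$

By (4) and the triangle inequality, $\mu\ge\frac34-\frac14=\frac12$.

**Step 5: negative curvature.** For each $i\le n_y$, use (2) with $\gamma=e_i\xi'^T$, where $\xi'=\tilde\xi$, and let the $j$th column of $\beta$ be $-\kappa^{-1}V_{ij}(A)^T\tilde\xi$. By (1), the terms $\mathcal O\beta$ and $\Theta e_i\rho$ are orthogonal. Since $W\preceq\kappa I$, the coefficient of $t^2$ in the loss is at most

$$\kappa|\beta|^2+\kappa\|\rho\|^2+2\sum_j\tilde\xi^TV_{ij}(A)\beta e_j+2\big\langle V,\ z\,e_i(\tilde\xi^T\mathcal R_0e_i)\rho\big\rangle .$$

This coefficient is nonnegative. Summing over $i$ gives

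$$\mu^2/\kappa\le\kappa n_y\|\rho\|^2+2\big\langle\bar zV\rho^*,\ \mathcal R_0^T\tilde\xi\big\rangle .$$

Here $\mathcal R_0^T\tilde\xi=P_+(\eta^T/\bar\omega)$. The function $\bar zV\rho^*$ is causal, so the projection can be dropped. By (4), the inner product is then at most $\frac54\|\rho\|$. Steps 3 and 4 yield

$$\frac1{4\kappa}\le\frac{25}4\big(\kappa n_y\varepsilon^2+\varepsilon\big)\le\frac1{4\kappa}\cdot\frac{775}{900},$$

a contradiction. ∎

### A.4 Smoothness independent of the model

Let $q(z)=\det(I-zA_*)$, and suppose $E\neq0$. Condition (3) is unchanged when $E,U,V$ and $\hat V$ are multiplied by a common constant. We may therefore normalize $\|qV\|_\infty=1$.

**Lemma A.4.** *There is $M=M(n,\alpha,\tau,\kappa)\ge\kappa$ such that*

$$\|qE\|_\infty\le M,\qquad |(qV)_k|\le Me^{-\varphi(k)}\quad(k\ge0).$$

*For $\alpha=1$, one can take $\ln M\lesssim n\ln(2\kappa\tau)$.*

*Proof.* On $\mathbb T$ we have $|qU|=|qV|\le1$. The coefficients of $1/q$ are dominated by those of $(1-z)^{-n}$. Hence $|U_k|\le\binom{k+n}n$. Put

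$$\theta=\frac1{2\kappa},\qquad S=\sum_{k\ge0}\binom{k+n}ne^{-\theta\varphi(k)} .$$

Let $\tilde E$ and $\tilde U$ have coefficients $e^{-\theta\varphi(k)}E_k$ and $e^{-\theta\varphi(k)}U_k$. Subadditivity of $\varphi$ and convexity give

$$\big|e^{\theta(\varphi(j)-\varphi(k))}-1\big|\le e^{\theta\varphi(k-j)}-1\le\theta e^{\varphi(k-j)} .$$

Since $U_k=\sum_{j\ge0}E_jW_{k-j}$, Young's inequality gives $\|\tilde U-P_+(\tilde EW)\|\le\frac12\|\tilde E\|$. Also $\|P_+(\tilde EW)\|\ge\|\tilde E\|$, because $W\succeq I$. Therefore $\|\tilde E\|\le2\|\tilde U\|\le2S$.

Let $\Lambda=P_-(EW)$. Using $1-\theta\ge\theta$,

$$\|\Lambda\|_\infty\le\kappa\sum_{j\ge0}|E_j|e^{-\varphi(j)}\le2\kappa S^2 .$$

Since $E=(U+\Lambda)W^{-1}$ and $|q|\le2^n$, we obtain

$$\|qE\|_\infty\le M_0:=1+2^{n+1}\kappa S^2 .$$

Next, $\Theta^*G$ is anticausal and $qG_*$ is a polynomial of degree less than $n$. So $Y=q\Theta^*E$ has no frequencies $k\ge n$. The same holds for $q\Theta^*\Lambda$. From $qV=YW-q\Theta^*\Lambda$, we get for $k\ge n$

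$$|(qV)_k|\le M_0\sum_{j>k-n}|W_j|_{\rm op}\le\kappa M_0e^ne^{-\varphi(k)} .$$

For $k<n$ the same bound follows from $|(qV)_k|\le1$. Take $M=\kappa e^nM_0$. For $\alpha=1$, we have $S=(1-e^{-\theta/\tau})^{-n-1}\le(1+2\kappa\tau)^{n+1}$. ∎

### A.5 Approximation with pointwise relative error

**Lemma A.5.** *Let $\alpha\ge1/2$ and $M\ge2$. Let $v$ be a complex scalar causal function with $\|v\|_\infty\ge1$, and let $F$ be a causal matrix function. Suppose that $|v_k|,|F_k|\le Me^{-\varphi(k)}$.*

*Then some $\hat F$ of complexity $K=K(\alpha,\tau,M)$ satisfies $|F-\hat F|\le|v|$ on $\mathbb T$. For $\alpha=1$, one can take $K\lesssim\tau^2\ln(M\tau)$. The same holds with $F$ measured in the operator norm.*

*Proof for $\alpha=1$.* Put $\sigma=e^{1/(2\tau)}$. On $|z|\le\sigma$, both $v$ and $F$ are bounded by $M_1=3\tau M$. The Blaschke factors of this disc satisfy

$$\phi_a(z)=\frac{\sigma(z-a)}{\sigma^2-\bar az},\qquad 1-|\phi_a(z)|^2=\frac{(\sigma^2-|a|^2)(\sigma^2-|z|^2)}{|\sigma^2-\bar az|^2}. \tag{5}$$

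Let $\mathcal B_0$ be the product of $\phi_a$ over the zeros of $v$ in $|a|\le\sqrt\sigma$, with multiplicity. By the maximum principle, $|v/\mathcal B_0|\le M_1$. Choose $z_0\in\mathbb T$ with $|v(z_0)|\ge1$, so that $|\mathcal B_0(z_0)|\ge1/M_1$. Each factor has $1-|\phi_a(z_0)|^2\gtrsim\tau^{-2}$. Hence $\deg\mathcal B_0\lesssim\tau^2\ln M_1$.

The function $h=\ln(3\tau M_1|\mathcal B_0/v|)$ is positive and harmonic on $|z|<\sqrt\sigma$. Harnack's inequality gives

$$\int h=h(0)\lesssim\tau h(z_0)\lesssim\tau\ln M_1 .$$

Cut $\mathbb T$ into $\lceil100\tau\rceil$ equal arcs $I_j$ with midpoints $a_j$. On $I_j$, Harnack's inequality gives $\max h\le3\min h$, and (5) gives $|\phi_{a_j}|\le1/e$. Put

$$m_j=\Big\lceil\max_{I_j}h\Big\rceil,\qquad \mathcal B_1=\mathcal B_0\prod_j\phi_{a_j}^{m_j},\qquad \mathcal B(z)=\mathcal B_1(z)\overline{\mathcal B_1(\bar z)} .$$

Then $\mathcal B$ has real coefficients and degree $K\lesssim\tau^2\ln M_1$. On $\mathbb T$ it satisfies

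$$|\mathcal B|\le|\mathcal B_0|e^{-h}=|v|/(3\tau M_1).$$

Let $\hat F$ be $\mathcal B$ times the sum of the principal parts of $F/\mathcal B$ in $|z|<\sigma$. It has complexity $K$. For $z\in\mathbb T$, Cauchy's formula gives

$$|F(z)-\hat F(z)|=\left|\frac{\mathcal B(z)}{2\pi i}\oint_{|\zeta|=\sigma}\frac{F(\zeta)\,d\zeta}{\mathcal B(\zeta)(\zeta-z)}\right|\le3\tau M_1|\mathcal B(z)|\le|v(z)| .$$

*Proof for $1/2\le\alpha<1$.* First, no admissible $v$ vanishes to infinite order at a point $z_0\in\mathbb T$. Otherwise $\sum_kv_kz_0^kk^j=0$ for all $j\ge0$. The function

$$t\mapsto\sum_{k\ge0}v_kz_0^k\cos(t\sqrt k)$$

is analytic for $|\operatorname{Im}t|<\tau^{-1/2}$, and all its derivatives vanish at $0$. So it is identically zero. Averaging it against $\cos(t\sqrt k)$ over long real intervals gives $v_k=0$ for every $k$, a contradiction.

The admissible functions $v$ form a compact subset of $C^\infty(\mathbb T)$. In the rest of the proof, all constants depend only on $(\alpha,\tau,M)$. By compactness, there are $m\ge1$ and $c>0$ such that at every point, some angular derivative of $v$ of order at most $m$ has modulus at least $2c$.

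Derivatives up to order $m+1$ are uniformly bounded. We can therefore cut $\mathbb T$ into boundedly many arcs of length at most one, with the following property. On each arc, $|f^{(j)}|\ge c$ for some $j\le m$, where $f$ is the real part of a unimodular multiple of $v$.

Let $Z$ consist of the endpoints of the arcs and, on each arc, the zeros of $f,\dots,f^{(j-1)}$. By Rolle's theorem, $Z$ has bounded size. Between consecutive points of $Z$, each of $f,\dots,f^{(j)}$ has constant sign. Integrate $j$ times, each time from the endpoint where the lower derivative has smaller modulus. This gives

$$|v(z)|\ge c\operatorname{dist}(z,Z)^m/m!\,.$$

Hence $|v|\ge c'|\psi|$ on $\mathbb T$, where $\psi(z)=\prod_{a\in Z}(z-a)^m(z-\bar a)^m$ has bounded degree $\nu$.

The zeros of $\psi$ lie on $\mathbb T$, so the quotient in the division of $z^k$ by $\psi$ is at most $k^\nu$ on $\mathbb T$. For $K\ge\nu$, form $\hat F$ from $F$ by replacing each $z^k$ with $k>K$ by its remainder modulo $\psi$. Then

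$$|F-\hat F|\le|\psi|\,M\sum_{k>K}k^\nu e^{-\varphi(k)}\le|v|$$

once $K$ is large enough. ∎

### A.6 Proof of Theorems 1 and 2

By Lemma A.1, it suffices to bound $r$ at a minimal stationary point with positive semidefinite Hessian. If $E=0$, minimality gives $r\le n$. So assume $E\ne0$.

We first reduce to $n_y\le n$. If $y^TC_*=0$, stationarity in the direction $\delta C=yy^TC$ gives $\langle y^TGW,y^TG\rangle=0$. So $y^TG=0$, and controllability gives $y^TC=0$. Thus the range of $C$ lies in that of $C_*$. Restricting the outputs to this range preserves minimality and both optimality conditions.

Normalize as in §A.4. Choose $z_0\in\mathbb T$ with $|qV|(z_0)=1$, and put

$$v(z)=\operatorname{tr}\big[(qV)(z)\,(qV)(z_0)^*\big].$$

Then $v(z_0)=1$ and $|v|\le|qV|\le1$. Let $M$ be as in Lemma A.4. Apply Lemma A.5, with constant $M^2/\varepsilon$, to $5qV$ and to $(M/\varepsilon)P_+W$. Dividing the approximants by $5q$ and $M/\varepsilon$ gives $\hat V,\hat W$ of complexity $K+n$ such that

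$$|V-\hat V|\le\tfrac15|V|,\qquad |P_+W-\hat W|_{\rm op}\le\frac\varepsilon M|qV| .$$

Since $|qE|\le M$, condition (3) holds. Lemma A.3 gives

$$r\le n+(n_y+n_u)(K+n).$$

Because $1/\varepsilon\le30\kappa n$, the number $K$ is bounded in terms of $(n,\alpha,\tau,\kappa)$. This proves Theorem 2. For $\alpha=1$ we have $K\lesssim\tau^2n\ln(2\kappa\tau)$, which proves Theorem 1. ∎

### A.7 Proof of Corollary 1

Among stable transfer functions of order at most $r$, let $\mathcal S$ be the path component of $\{\mathcal L<\ell\}$ that contains $G$. Take a minimizing sequence $G^{(j)}$ in $\mathcal S$, with minimal realizations satisfying $A_j^TA_j+C_j^TC_j=I$. Then $|B_j|=\|G^{(j)}\|$ is bounded. Along a subsequence, the orders agree and the parameters converge to some $(A,B,C)$.

Let $\Pi$ be the spectral projector of $A$ onto its unimodular eigenvalues. These eigenvalues are semisimple because $A$ is a contraction. The identity $A^TA+C^TC=I$ then gives $C\Pi=0$.

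Use the nearby spectral projectors of $A_j$ to write $G^{(j)}=F^{(j)}+H^{(j)}$, where $H^{(j)}$ collects the poles that approach $\mathbb T$. The parameters of $F^{(j)}$ converge to those of a stable $F$. The sequence $H^{(j)}$ is bounded in $L^2$, and each of its coefficients tends to zero. So $H^{(j)}\to0$ weakly, and uniformly in $t\in[0,1]$,

$$\mathcal L(F^{(j)}+tH^{(j)})=\mathcal L(F)+t^2\langle H^{(j)}W,H^{(j)}\rangle+o(1).$$

Hence $F\in\mathcal S$, and $F$ minimizes the loss on $\mathcal S$. Any stable realization of $F$ with $r$ states is then a local minimum of (P). Therefore $F=G_*$. ∎

## B. Proofs for the lower bounds

Write $g_*=p_*/q$ with $\deg p_*<n$, $\deg q\le n$ and $q$ free of zeros in the closed disc. Now put $q^\#(z)=z^nq(1/z)$. The function $\overline{q^\#}g_*=z^{-n}p_*$ is anticausal. So if $\psi$ is a bounded causal multiple of $q^\#$, then

$$P_+\big((\psi+\bar\psi)g_*\big)=\psi g_* . \tag{6}$$

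We use the submultiplicative norm $\|f\|_\varphi=\sum_k|f_k|e^{\varphi(k)}$. Given $\kappa>1$, fix $\delta\in(0,1/6)$ with $(1+6\delta)/(1-6\delta)\le\kappa$. If $\|w-1\|_\varphi\le6\delta$, then $w/(1-6\delta)$ lies in $\mathcal W(\alpha,\tau,\kappa)$ and has the same traps as $w$.

### B.1 Zeros create traps

**Lemma B.1.** *Let $w>0$ be continuous, and suppose $P_+(wg_*)$ vanishes to order $3r$ at a real point $a$ with $0<|a|<1$. Let $\chi$ be causal and continuous, with $(\chi q^\#g_*)(a)\ne0$.*

*Then there are arbitrarily small real polynomials $f$ of degree less than $3r$ such that the spectrum $w_f=w+2\operatorname{Re}(q^\#\chi f)$ has a trap of order $r$.*

*Proof.* Let $g=t(1-az)^{-r}$ and $U=P_+(w_f(g-g_*))$. Requiring $U$ to vanish to order $3r$ at $a$ is a square linear system for the coefficients of $f$. At $t=0$ it is homogeneous, and by (6) it is invertible. So for small $t\ne0$ it has a solution $f=O(t)$.

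The first and second derivatives of $p/d$ at $g$, in the coefficients of $(p,d)$, have the form $h/(1-az)^{3r}$ with $\deg h<3r$. Such functions are spanned by $z^j(1-az)^{-j-1}$ for $j<3r$, and

$$\langle U,z^j(1-az)^{-j-1}\rangle=U^{(j)}(a)/j!=0 .$$

Thus the gradient vanishes, and the Hessian equals $2\int w_f|\delta g|^2$.

If $\delta g=0$, then $d\,\delta p=t\,\delta d$. Since $\deg d=r$, $d(0)=1$ and $\delta d(0)=0$, this forces $\delta d=\delta p=0$. So the Hessian is positive definite. The ratio of the loss to that of the zero model tends to one as $t\to0$. ∎

### B.2 Proof of Theorem 3

We take $R$ large in terms of $\delta$, and then $\tau_0=6R$.

**Step 1: a system whose gradient is small away from $z=1$.** Put $\beta=1-4/\tau$ and $\beta'=\beta-\delta/\tau$. Define

$$o=\frac{1-\beta'z}{1-\beta z},\qquad u=\Big(\frac{1-\beta\beta'}{1-\beta z}\Big)^n,\qquad g_*=\frac1o\cdot\frac{(z-\beta)u+\delta/\tau}{z-\beta'} .$$

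The singularity at $\beta'$ is removable, since $u(\beta')=1$. Also $g_*$ vanishes at infinity. So $g_*$ is stable of order at most $n$, with $q=(1-\beta z)^{n-1}(1-\beta'z)$.

Let $w^0=|o|^2$. A geometric series gives $\|o-1\|_\varphi\le\delta$, so $\|w^0-1\|_\varphi\le3\delta$. On $\mathbb T$,

$$w^0g_*=u+\frac{\delta/\tau}{z-\beta},\qquad\text{and hence}\qquad P_+(w^0g_*)=u .$$

Put $b=q^\#/q$, $f=u/(bg_*)$ and $\varrho=\tau|z-1|$. For $\varrho\ge R$, each of $|z-\beta|$, $|z-\beta'|$, $|1-\beta z|$ and $|1-\beta'z|$ is within a factor of two of $|z-1|$. For $R\ge1296/\delta$, it follows that on $\{\varrho\ge R\}$,

$$|u|\le(18/\varrho)^n,\qquad |g_*|\ge\frac\delta{16\varrho},\qquad |b|\ge4^{-n},\qquad |f|\lesssim\delta^{-1}(72/\varrho)^{n-1}. \tag{7}$$

**Step 2: a zero of high order.** Take $\sigma=e^{2/\tau}$ in (5), and put $a=-1+1/\tau$ and $\mathcal B=\phi_a^{3r}$. We have $\phi_a(\sigma)=1$, and $|\phi_a'|\lesssim1/\tau$ on $|z-1|\le1/2$. So $|\phi_a-1|\lesssim R/\tau^2$ on $\{\varrho\le3R\}$. If $r\le cn\tau^2$ with $c$ a small multiple of $1/R$, then $|1/\mathcal B|\le2^{n-1}$ on that set.

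The rational function $F=f/\mathcal B$ vanishes at infinity. Its poles lie at $a$ and in $\{\varrho<R\}$. Write $F=F^a+F^1$ for the corresponding sums of principal parts. Put

$$\psi=b\,\mathcal BF^a,\qquad w=w^0-\psi-\bar\psi .$$

Both $\psi$ and $\psi/q^\#$ are analytic on $|z|\le\sigma$. By (6),

$$P_+(wg_*)=u-\psi g_*=b\,g_*\,\mathcal BF^1,$$

which vanishes to order $3r$ at $a$.

**Step 3: the correction is small.** We bound $F^a$ on $|z|=\sigma$, where $|\mathcal B|=1$. Where $\varrho\le2R$, it is the Cauchy integral of $F$ over $\{\varrho=3R\}$. Where $\varrho\ge2R$, use $F^a=F-F^1$ and the Cauchy integral for $F^1$ over $\{\varrho=R\}$. With (7), this gives

$$|F^a|\lesssim\delta^{-1}(144/R)^{n-1}\min(1,R/\varrho)\qquad\text{on }|z|=\sigma .$$

On this circle, each of the $n$ Blaschke factors of $b$ is bounded by an absolute constant. The mean square of $\min(1,R/\varrho)$ is $\lesssim R/\tau$. By Cauchy–Schwarz and Parseval's identity, for an absolute constant $c_1$,

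$$\|\psi\|_\varphi\lesssim\sqrt\tau\Big(\sum_k|\psi_k|^2\sigma^{2k}\Big)^{1/2}\lesssim\delta^{-1}\sqrt R\,(c_1/R)^{n-1}.$$

For $R$ large, $\|\psi\|_\varphi\le\delta$ for every $n\ge2$. Hence $\|w-1\|_\varphi\le5\delta$.

Finally, $g_*(a)\ne0$ by (7), and $q^\#(a)\ne0$. Lemma B.1 with $\chi=1$ completes the proof. ∎

### B.3 Proof of Theorem 4

**Step 1: a zero on the circle.** Put

$$g_0=\frac{1-2\delta}{1-\delta},\qquad g_*=g_0+z,\qquad w^0=1+\delta(z+\bar z).$$

Then $q^\#=z^2$. The function $u=P_+(w^0g_*)=g_0+\delta+(1+\delta g_0)z+\delta z^2$ vanishes at $-1$. So $f=u/(z^2g_*)$ vanishes at $-1$ and at infinity, and has poles only at $0$ and $-g_0$.

**Step 2: a smooth causal function with infinitely many zeros.** Since $\alpha<1/2$, we can choose $\gamma<1$ with $\gamma/(1+\gamma)>\alpha$. For small $\lambda>0$, define

$$X(s)=e^{1-(1+s)^\gamma}\prod_{r\ge1}(1-2^{-r}s)^{3r},\qquad \chi_\lambda(z)=X\Big(\lambda\frac{1-z}{1+z}\Big).$$

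For each $r$, the function $\chi_\lambda$ has a zero of order exactly $3r$ at a point $a_r\in(-1,-g_0)$.

The product grows at most like $\exp(O(\ln^3(2+|s|)))$. Fix an angle $\vartheta$ with $\pi/2<\vartheta<\min(\pi,\pi/(2\gamma))$. In the sector $|\arg(1+s)|\le\vartheta$, we then have $X(s)=O(e^{-c|1+s|^\gamma})$ for some $c>0$.

Apply Cauchy's estimate on discs centered at $z\in\mathbb T$, with radius a small multiple of $|1+z|$. It gives

$$\|\chi_\lambda^{(j)}\|_\infty\le L^{j+1}(j!)^{1+1/\gamma}$$

for some $L=L(\lambda,\gamma)$. Optimizing over $j$ shows that the $k$th coefficient of $\chi_\lambda$ is $O(\exp(-c'k^{\gamma/(1+\gamma)}))$. Thus $\|\chi_\lambda\|_\varphi<\infty$ for every $\tau\ge1$.

**Step 3: transferring the zeros.** Let $F_\lambda$ be the sum of the principal parts of $f/\chi_\lambda$ at $0$ and $-g_0$. Then

$$h=f-\chi_\lambda F_\lambda=(1-\chi_\lambda)f+\chi_\lambda(f-F_\lambda)$$

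is causal, and $\|h\|_\varphi<\infty$. Put $w=w^0-2\operatorname{Re}(z^2h)$. By (6),

$$P_+(wg_*)=z^2g_*\chi_\lambda F_\lambda,$$

which vanishes to order $3r$ at $a_r$ for every $r$.

We next show that $h$ is small as $\lambda\to0$. The functions $\chi_\lambda$ are uniformly bounded and tend to $1$ locally uniformly away from $-1$. So $F_\lambda\to f$ in $C^1(\mathbb T)$. The variation of $\chi_\lambda$ on $\mathbb T$ is the constant $\int_{\mathbb R}|X'(iy)|\,dy$, and it concentrates at $-1$, where $f$ vanishes. Hence $\|h\|_\infty\to0$ and $\int|h'|\to0$.

Hardy's inequality states that $\sum_{k\ge1}|h_k|\le\pi\int|h'|$. We can therefore fix $\lambda$ with $\sum_k|h_k|\le\delta$. By dominated convergence, we can then fix $\tau$ with $\|w-1\|_\varphi\le5\delta$.

**Step 4: all orders at once.** For $r=1,2,\dots$ in turn, apply Lemma B.1 at $a_r$ with $\chi=\chi_\lambda/(z-a_r)^{3r}$. By (6), step $r$ changes $P_+(wg_*)$ by a multiple of this $\chi$. So the zeros needed at later steps are preserved.

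Having a trap of a given order is an open condition on $w$. Choose the successive perturbations so small that their $\|\cdot\|_\varphi$ norms sum to at most $\delta$, and that those after step $r$ together keep the spectrum in the open set for order $r$. The limiting spectrum satisfies $\|w-1\|_\varphi\le6\delta$ and has a trap of every order. ∎

## C. Related works

**Output-error landscapes.** Söderström (1975) and Söderström and Stoica (1982) studied the stationary points of scalar output-error criteria by counting polynomial degrees. The scalar case of Proposition 1 is a count of that kind, and we claim no novelty for it. Its white-input case is the consistency theorem of Baratchart and Olivi (1998). The all-pass coordinates and first-order conditions in §A.1 are standard in that literature. Eckhard et al. (2013) shape the input spectrum to enlarge basins of attraction. Lagauw et al. (2026) count critical points in the unweighted case when the model is smaller than the system.

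**Nonconvex learning.** Hardt et al. (2018) prove polynomial convergence of projected gradient descent with independent inputs, under conditions on the poles that extra states can relax. Their guarantee is algorithmic, whereas ours is geometric and holds for all stable systems. Lemma A.1 follows the principle that a local minimum with an inactive component is global, as in Haeffele and Vidal (2017), on whose framework Tadipatri et al. (2025) build. The search for a weak direction in Lemma A.3 parallels over-parameterization arguments for matrices (Zhang, 2025). Here that direction must be found in a frequency weighting adapted to the gradient.

**Quasi-analyticity.** The role of $\exp(-\sqrt k)$ as the uniqueness threshold for power series is classical (Carleson, 1952). The same threshold governs finiteness of the discrete spectrum of non-self-adjoint Schrödinger operators (Pavlov, 1967–68), with quantitative counts by Borichev et al. (2022). The weighted estimate in Lemma A.4 is the argument of Combes and Thomas (1973). Our contribution is the two-way reduction between such questions about zeros and the spurious minima of system identification.
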